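# A Phase Transition for Gaussian Process Based Random Search with Unknown Simulation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian process based random search (GPRS) draws each design point from an adaptively chosen density that is bounded below, simulates it once, and reports the maximizer of the kriging surrogate. When the objective is a sample path of the prior, all such algorithms are known to converge if the noise is normal and the surrogate uses its true variance. We show that the need for the true variance depends on the smoothness of the prior. Let the noise be normal with a continuous positive variance function, and let the surrogate use a fixed working variance. For the power exponential covariance with exponent $\kappa$ on a box of dimension $d\ge2$, the surrogate converges uniformly under every GPRS algorithm if and only if $\kappa>1$ or the working variance is exactly right. For the Matérn covariance with $\nu\ge1/2$, every GPRS algorithm converges if $d<(1+\sqrt5)\nu$, provided that solutions are reported outside a vanishing boundary layer. If $d\ge(1+\sqrt5)\nu+1/2$, any error in the variance admits an algorithm whose surrogate diverges almost surely, even when 99% of the points are sampled uniformly. For $\nu=5/2$ the transition is between dimensions 8 and 9. Our convergence theorems need only sub-Gaussian noise. If the densities are also bounded above, as in the GPS-C algorithm, the Matérn surrogate with the same reporting rule gives convergence in every dimension and for every continuous objective.

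KEYWORDS: continuous optimization via simulation; random search; Gaussian process regression; heteroscedastic noise; convergence.

## 1 Introduction

A continuous optimization via simulation (COvS) problem asks for the maximum of a function that can be observed only through noisy simulation runs. A random search algorithm must decide where to simulate and how to estimate the objective from the results. Single-observation algorithms never repeat a design point, so their estimates pool the observations at different points. Averages over shrinking balls do this with nonnegative weights, and their convergence is well understood (Baumert and Smith 2002, Kiatsupaibul et al. 2018).

Wang et al. (2021, 2025) replace these averages by the mean of a Gaussian process regression. They prove that this surrogate converges uniformly for their GPS-C algorithm and, more generally, for every GPRS algorithm, that is, whenever the sampling densities are bounded below. The proof needs the surrogate to be the true conditional expectation of the objective, so that the martingale argument of Bect et al. (2019) applies. The 2021 version treats an unknown constant variance by rescaling the prior from which the objective is drawn, which keeps the noise-to-signal ratio correct. The 2025 version assumes known variances. Simulation variances are rarely known. Wang et al. (2021, Sections 5.4 and 6) conjecture that GPS-C works under unknown heteroscedastic noise because the surrogate behaves like a local average, and they leave the proof open.

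The related literature follows two lines. For *nonadaptive designs*, the locality of spline and kernel weights is studied by Silverman (1984) and Hangelbroek et al. (2010). Error bounds for the surrogate, some of them under misspecification, are given by Wynne et al. (2021), Tuo and Zou (2024) and Maran and Szepesvári (2026). For *adaptive designs*, the standard tool is the self-normalized inequality of Abbasi-Yadkori (2012). With a Matérn covariance it leads to the condition $d<2\nu$. The rate of S. Wang et al. (2026), who estimate unknown variances by replication, is informative under the same condition.

It is also known that adaptivity biases least squares (Lai and Wei 1982). Lattimore (2023) and Hu and Simchi-Levi (2026) use such effects to obtain lower bounds on confidence widths. The latter work with the sum of a linear kernel and a periodic Sobolev kernel. These results do not say whether a standard surrogate converges when the objective comes from its own prior and a fixed share of the budget explores uniformly.

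In this paper we answer that question for the two covariance families named by Wang et al. (2021). There are three contributions.

First, we find an exact threshold for the power exponential family on a box with $d\ge2$. For sample-path objectives and normal noise with a continuous positive variance, the surrogate converges uniformly under all GPRS algorithms if and only if $\kappa>1$ or the working variance is correct everywhere. For $1<\kappa<2$ and an incorrect variance, the worst-case rate exponent is exactly $(\kappa-1)/(2\kappa+2)$.

Second, in the same model with a Matérn covariance and $\nu\ge1/2$, we locate the critical dimension between $(1+\sqrt5)\nu$ and $(1+\sqrt5)\nu+1/2$. Thus the usual bound $2\nu$ has to be multiplied by the golden ratio. With an incorrect variance, the results for the common values of $\nu$ are as follows.

| $\nu$ | 1/2 | 3/2 | 5/2 | 7/2 |
|---|---|---|---|---|
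| Every GPRS algorithm converges | $d=1$ | $d\le4$ | $d\le8$ | $d\le11$ |
| Some GPRS algorithm diverges | $d\ge3$ | $d\ge6$ | $d\ge9$ | $d\ge12$ |

Third, we identify the feature that protects GPS-C: its densities are bounded above as well as below. With a Matérn covariance and $\nu\ge1/2$, it converges in every dimension, for every continuous objective and for unknown sub-Gaussian noise.

The results have some limits. All Matérn convergence statements exclude a boundary layer of width $1/\log n$ from the reported solutions. For each $\nu$, at most one dimension remains undecided. The covariance parameters and the working variance are fixed. The divergent algorithms are built for the purpose and depend on the noise variance, though they learn about the objective only through simulation. We do not claim that any algorithm in current use diverges.

Section 2 describes the setting. Section 3 proves convergence and Section 4 proves its failure. We conclude in Section 5 and give the technical proofs in Appendix A.

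## 2 The Problem and the GPRS Algorithms

We consider the problem $\max_{x\in\mathcal X}g(x)$, with optimal value $g^*$ and optimal set $\mathcal X^*$. A run at $x_i$ returns $y_i=g(x_i)+\varepsilon_i$. Let $\mathcal F_i$ be generated by $g$ and the first $i$ steps of the algorithm. Assumption 1 is in force throughout.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and equal to the closure of its interior, and $g$ is continuous.

**Assumption 2.** There is a finite $R$, unknown and possibly dependent on $g$, such that $\mathbb E[e^{t\varepsilon_i}\mid\mathcal F_{i-1},x_i]\le e^{R^2t^2/2}$ for all $i$ and $t$.

Assumption 2 allows heteroscedastic and non-normal noise. The next two assumptions are used only where stated. Assumption 4 implies Assumption 2.

**Assumption 3.** The function $g$ is a sample path of the centered Gaussian process whose covariance $k$ is used by the surrogate.

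**Assumption 4.** We have $\varepsilon_i=\lambda(x_i)\zeta_i$, where $\lambda:\mathcal X\to(0,\infty)$ is deterministic and continuous, and $\zeta_i$ is standard normal and independent of $(\mathcal F_{i-1},x_i)$.

### 2.1 Gaussian Process Regression

Fix a working variance $\tilde\lambda^2>0$. With design $X^n$ and observations $Y^n$, the surrogate is
$$\mu_n(x)=k(x,X^n)\,[k(X^n,X^n)+\tilde\lambda^2I]^{-1}Y^n .$$
A nonzero prior mean can be subtracted from $g$. In all proofs we rescale the outputs so that $\tilde\lambda=1$, and we write $\tau^2=k(x,x)$.

Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. Its norm is $\|f\|_H^2=\int|\hat f|^2P$, where $1/P$ is proportional to the spectral density. We write $P(D)$ for the Fourier multiplier with symbol $P$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We consider two cases.

**Case (M).** The covariance is Matérn with $\nu\ge1/2$. Put $m=\nu+d/2$, so that $P(\xi)$ is a multiple of $(\theta^2+|\xi|^2)^m$. Let $\mathcal X_n=\{x:\operatorname{dist}(x,\mathcal X^c)\ge1/\log n\}$.

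**Case (P).** The set $\mathcal X$ is a box with sides parallel to the axes, and $k(x,x')=\tau^2\exp\{-\sum_j\theta_j|x_j-x_j'|^\kappa\}$ with $0<\kappa\le2$. Put $m=(1+\kappa)/2$ and $\mathcal X_n=\mathcal X$. Here $P(\xi)=\prod_jP_j(\xi_j)$ with $P_j(t)\ge c\langle t\rangle^{2m}$. For $\kappa<2$, the tail expansions of the symmetric stable density and its derivatives (Zolotarev 1986) also give $|P_j^{(l)}(t)|\le C_l\langle t\rangle^{2m-l}$ for all $l\ge0$.

In both cases the *bandwidth* is $h=n^{-1/(2m)}$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

For $f,f'\in H$ define
$$a_n(f,f')=\langle f,f'\rangle_H+\sum_{i\le n}f(x_i)f'(x_i),\qquad\|f\|_n^2=a_n(f,f).$$
The surrogate is the element of $H$ that solves the normal equations
$$a_n(\mu_n,f)=\sum_{i\le n}y_if(x_i)\qquad\text{for all }f\in H.\tag{1}$$
Let $w_x\in H$ satisfy $a_n(w_x,f)=f(x)$ for all $f$. Then $\mu_n(x)=\sum_iw_x(x_i)y_i$, so $w_x$ gives the kriging weights. For every $f\in H$,
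$$\mu_n(x)-g(x)=(f-g)(x)-\langle w_x,f\rangle_H+\sum_iw_x(x_i)(g-f)(x_i)+\sum_iw_x(x_i)\varepsilon_i.\tag{2}$$

### 2.2 The GPRS Algorithms

A *GPRS algorithm* draws $x_i$ from a density $\psi_i\ge\alpha>0$ on $\mathcal X$. The density is computed from the earlier design points, observations and random numbers. The number $p=\alpha\operatorname{vol}(\mathcal X)$ is its *exploration share*. After $n$ steps the algorithm reports a maximizer $\hat x_n$ of $\mu_n$ over $\mathcal X_n$, together with $\mu_n(\hat x_n)$. We study
$$E_n=\sup_{x\in\mathcal X_n}|\mu_n(x)-g(x)| .$$
Assumption 1 gives $\max_{\mathcal X_n}g\to g^*$. Hence $E_n\to0$ implies *global convergence*: $\mu_n(\hat x_n)\to g^*$ and $\operatorname{dist}(\hat x_n,\mathcal X^*)\to0$.

The GPS-C density is proportional to a probability of improvement computed from a truncated mean and variance. This probability lies between a positive constant and $1/2$ (Wang et al. 2021, proof of Lemma 1). So GPS-C with exact sampling is a GPRS algorithm whose densities are also uniformly bounded above.

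## 3 Global Convergence

The analysis has three steps. We first quantify the effects of exploration and of the noise. We then show that Matérn weights are local, however the remaining points are placed. Finally we derive the convergence theorems.

### 3.1 The Effects of Exploration and Noise

In case (M) let $J(\xi)=(h^{-2}+|\xi|^2)^{m/2}$, so that $J^2\asymp P+n$. Define
$$a_+(f,f')=a_n(f,f')+n\int_{\mathcal X^c}ff',\qquad\|f\|_+^2=a_+(f,f).$$
The following lemma is proved in Appendix A.

**Lemma 1.** *Fix a GPRS algorithm and $\eta>0$. With probability $1-O(n^{-2})$, all $f\in H$ satisfy*
$$\|J(D)f\|_2\le C\|f\|_+\ \text{ in case (M)},\qquad\sup_{\mathcal X}|f|\le Ch^{\kappa/2}n^\eta\|f\|_n\ \text{ in case (P)}.\tag{3}$$

For a set $A$, let $\Gamma_n(A)=\log\det(I+\mathbf K_A)$, where $\mathbf K_A$ is the covariance matrix of the design points in $A$. The next lemma is the self-normalized inequality for the features $k(x_i,\cdot)\mathbb 1\{x_i\in A\}$.

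**Lemma 2** (Abbasi-Yadkori 2012, Chapter 3)**.** *Under Assumption 2, for a fixed set $A$, with probability at least $1-n^{-3}$,*
$$\Big|\sum_{i\le n,\;x_i\in A}f(x_i)\varepsilon_i\Big|\le R\sqrt{\Gamma_n(A)+6\log n}\;\|f\|_n\qquad\text{for all }f\in H.$$

We use two more standard facts. First, if $k=k'+k''$ on $A$, where both terms are covariances and $k'$ has finite rank, then
$$\Gamma_n(A)\le\operatorname{rank}(k')\log(1+\tau^2n)+\sum_{x_i\in A}k''(x_i,x_i).\tag{4}$$
Second, let $Z$ be a centered Gaussian field on a subset of $\mathcal X$. Suppose that its standard deviation is at most $\sigma$, where $\sigma\ge1/n$, and that its increment variances are at most $C$ times those of the prior. Dudley's bound and the Borell–TIS inequality (Adler and Taylor 2007) give
$$\sup|Z|\le C\sigma\sqrt{\log n}\quad\text{with probability }1-O(n^{-2}).\tag{5}$$

### 3.2 The Locality of the Kriging Weights

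This subsection concerns case (M). Let $K=\lfloor2m\rfloor$. Since $\nu\ge1/2$, we have $K\ge d+1$ and $K>d+\nu$. The next lemma is deterministic and puts no limit on how the design clusters. Its proof, in Appendix A, uses the conjugation idea of Combes and Thomas (1973).

**Lemma 3.** *Suppose that (3) holds, $n$ is large and $x\in\mathcal X_n$. Then $w_x=w^++w'$, where*
$$\|w'\|_n\le h^m,\qquad\|\pi_j^{\,l}w^+\|_+\le Ch^{\nu+l}\quad(0\le l\le K,\ 1\le j\le d),$$
*and $\pi_j(y)$ is the $j$th coordinate of $y-x$. In particular, $\|w_x\|_n\le Ch^\nu$.*

Partition $\mathbb R^d$ into grid cubes $Q$ of side $h$. We measure clustering by
$$M_n=\max\Big\{1,\ \max_Q\frac{\#\{i\le n:x_i\in Q\}}{nh^d}\Big\}.$$
Notice that $M_n\le h^{-d}$ and $nh^d=h^{-2\nu}$. We write $g\in C^\beta$ if $g$ extends to a compactly supported function on $\mathbb R^d$ of Hölder smoothness $\beta$.

**Proposition 1.** *Consider a GPRS algorithm in case (M) under Assumption 2. Almost surely, for all large $n$ and all $x\in\mathcal X_n$,*
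$$\sum_i|w_x(x_i)|\le C\sqrt{M_n},\qquad\Big|\sum_iw_x(x_i)\varepsilon_i\Big|\le Ch^\nu M_n^{d/(4m)}\sqrt{\log n}.\tag{6}$$
*If also $g\in C^\beta$ with $0<\beta\le\nu$, then*
$$E_n\le Ch^\beta M_n^{(m-\beta)/(2m)}\sqrt{\log n}.\tag{7}$$

*Proof.* Let $Q^*$ be the cube concentric with $Q$ of side $3h$. At most $Cn$ of these cubes meet $\mathcal X$. By the Borel–Cantelli lemma, we may assume (3) and the conclusion of Lemma 2 for $\mathcal X$ and for every $Q^*$. Put $r=hM_n^{-1/(2m)}$.

*Step 1: the weights.* Let $\omega$ be a smooth function whose derivatives of each order $l\le\lceil m\rceil$ are bounded by $Bh^{-l}$. Rescaling the usual multiplier bound in the Sobolev space $H^m$ gives $\|J(D)(\omega f)\|_2\le CB\|J(D)f\|_2$. With (3), this yields $\|\omega f\|_+\le CB\|f\|_+$.

Take a smooth partition of unity $\{\chi_Q\}$ at scale $h$, with $\chi_Q$ supported in $Q^*$. For $Q$ near $x$, apply the last bound with $\omega=\chi_Q$. For any other $Q$, choose $j$ with $|\pi_j|\ge c\operatorname{dist}(x,Q)$ on $Q^*$, and write $\chi_Qw^+=(\chi_Q\pi_j^{-K})(\pi_j^Kw^+)$. Lemma 3 and $K>d$ give
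$$\sum_Q\|\chi_Qw^+\|_n\le Ch^\nu\sum_Q\big(1+\operatorname{dist}(x,Q)/h\big)^{-K}\le Ch^\nu.\tag{8}$$
Each $Q^*$ contains at most $CM_nh^{-2\nu}$ design points, and $\sqrt n\,\|w'\|_n\le1$. The first bound in (6) follows from the Cauchy–Schwarz inequality.

*Step 2: the noise.* On a cube of side comparable to $r$, every $f\in H$ is within $Cr^\nu\|f\|_H$ of a polynomial of degree $\lceil m\rceil$. Indeed, the frequencies above $1/r$ contribute at most this amount, and so does the Taylor remainder of the lower frequencies.

Divide $Q^*$ into $O((h/r)^d)$ such cubes. Consider the functions in $H$ that are $L^2$-orthogonal to these polynomials on every small cube. They form a closed subspace of codimension $O((h/r)^d)$. They satisfy $|f|\le Cr^\nu\|f\|_H$ on $Q^*$, because the $L^2$ projection onto the polynomials is bounded in the supremum norm. Apply (4), with $k''$ the reproducing kernel of this subspace:
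$$\Gamma_n(Q^*)\le C(h/r)^d\log n+CM_nh^{-2\nu}r^{2\nu}\le CM_n^{d/(2m)}\log n.$$
The same argument with cubes of side $h$ gives $\Gamma_n(\mathcal X)\le Ch^{-d}\log n$.

Now apply Lemma 2 to each $\chi_Qw^+$ on $Q^*$, and to $w'$ on $\mathcal X$. The second bound in (6) follows from (8) and $h^{m-d/2}=h^\nu$.

*Step 3: the bias.* Write $g=\sum_{l\ge0}g_l$ in dyadic Littlewood–Paley pieces, so that $\|g_l\|_\infty+\|g_l\|_2\le C2^{-l\beta}$. Let $f=\sum_{2^l\le1/r}g_l$. The derivatives of $P/J$ of any order $l$ are bounded by $C_l\langle\xi\rangle^{m-l}$, uniformly in $h$. Summing over the dyadic pieces gives
$$\|g-f\|_\infty\le Cr^\beta,\qquad\|f\|_H+\|(P/J)(D)f\|_\infty\le Cr^{\beta-m}.$$

Since $|\partial_j^lJ|\le Ch^lJ$, the Leibniz rule in frequency, (3) and Lemma 3 give $\|\pi_j^{\,l}J(D)w^+\|_2\le Ch^{\nu+l}$ for $l\le K$. By the Cauchy–Schwarz inequality, $\|J(D)w^+\|_1\le Ch^{\nu+d/2}=Ch^m$. Therefore
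$$|\langle w_x,f\rangle_H|\le\|J(D)w^+\|_1\|(P/J)(D)f\|_\infty+\|w'\|_H\|f\|_H\le Ch^mr^{\beta-m}=Cr^\beta\sqrt{M_n}.$$
The noise bound in (6) equals $Cr^\nu\sqrt{M_n\log n}$. So every term of (2) is at most $Cr^\beta\sqrt{M_n\log n}$, which is (7). □

### 3.3 The Global Convergence of the GPRS Algorithms

We begin with algorithms that cannot cluster.

**Theorem 1.** *Consider case (M) under Assumption 2, and a GPRS algorithm whose densities are uniformly bounded above, such as GPS-C. For every $d$ and every continuous $g$, $E_n\to0$ almost surely. If $g\in C^\beta$ with $0<\beta\le\nu$, then $E_n=O(n^{-\beta/(2\nu+d)}\sqrt{\log n})$ almost surely.*

*Proof.* The number of points in a grid cube is stochastically dominated by a binomial variable with mean $Cnh^d$, which is a positive power of $n$. Chernoff's bound and the Borel–Cantelli lemma give $M_n=O(1)$ almost surely. The rate then follows from (7).

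For continuous $g$, take any $f\in C_c^\infty(\mathbb R^d)$ in (2). By (6) and Lemma 3, $\limsup_nE_n\le C\sup_{\mathcal X}|f-g|$. The right-hand side can be made arbitrarily small. □

The next theorem covers the whole class.

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold. For every GPRS algorithm and every $\eta>0$, almost surely $E_n=O(n^{-\rho+\eta})$, where*
$$\rho=\frac{4\nu^2+2\nu d-d^2}{2(2\nu+d)^2}\ \text{ in case (M)},\qquad\rho=\frac{\kappa-1}{2\kappa+2}\ \text{ in case (P)}.$$
*In particular, the algorithm is globally convergent if $d<(1+\sqrt5)\nu$ in case (M), or if $\kappa>1$ in case (P).*

*Proof.* Matérn sample paths belong to $C^\beta$ for every $\beta<\nu$. Inserting $M_n\le h^{-d}$ into (7) and letting $\beta\uparrow\nu$ proves case (M).

For case (P) we use the sparse decomposition of Smolyak (1963). Divide the $j$th side of the box into $2^l$ equal intervals. Let $V_{j,l}$ be spanned by the translates of the $j$th covariance factor to the grid points, and put $V_{j,-1}=\{0\}$. The reproducing kernel of $V_{j,l}\ominus V_{j,l-1}$ has rank $O(2^l)$ and diagonal $O(2^{-l\kappa})$ on that side. These kernels sum to the factor there.

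Multiply out the $d$ sums. Let $k'$ collect the terms with $2^{l_1+\dots+l_d}\le1/h$, and let $k''=k-k'$. With $\tilde O$ hiding powers of $\log n$,
$$\operatorname{rank}(k')=\tilde O(h^{-1}),\qquad\sup_{\mathcal X}k''(x,x)=\tilde O(h^\kappa).$$
Since $nh^\kappa=h^{-1}$, (4) gives $\Gamma_n(\mathcal X)=\tilde O(h^{-1})$.

The corresponding orthogonal decomposition of the process is $g=f+g''$. Here $f\in H$, the variable $\|f\|_H^2$ is chi-square with $\operatorname{rank}(k')$ degrees of freedom, and $g''$ has covariance $k''$. By the chi-square tail bound and (5), almost surely $\|f\|_H=\tilde O(h^{-1/2})$ and $\sup_{\mathcal X}|g''|=\tilde O(h^{\kappa/2})$. Now (2) and Lemma 2 give
$$|\mu_n(x)-g(x)|\le\tilde O(h^{\kappa/2})+\|w_x\|_n\,\tilde O(h^{-1/2}).$$
Finally, $\|w_x\|_n\le Ch^{\kappa/2}n^\eta$ by (3), and $h^{(\kappa-1)/2}=n^{-\rho}$. □

## 4 Failure of Global Convergence

In this section Assumptions 3 and 4 hold, $d\ge2$, $\lambda\not\equiv\tilde\lambda$, and $p\in(0,1)$ is fixed. By continuity there is an interior point $x_0$ with $\lambda(x_0)\ne\tilde\lambda$. We take it as the origin.

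The construction first samples many sites on a hyperplane or a line. It then samples again slightly to one side of each site, choosing the side from the first observations. With the wrong variance, the second residuals are correlated with the chosen sides. The surrogate reads this as a steep transverse slope and extrapolates it over a full bandwidth. The effect resembles the fixed-effects bias of Nickell (1981). The pairing of one slope with many nuisance directions also appears in the kernel of Hu and Simchi-Levi (2026).

We first analyze an abstract two-stage design, then choose its sites, and finally build a GPRS algorithm from it.

### 4.1 The Bias of a Two-Stage Design

Fix sites $z_1,\dots,z_N$, a shift $v\in\mathbb R^d$ and an integer $q$ with $2qN\le(1-p)n/2$. Define vectors in $\mathbb R^N$ by
$$\Phi f=\sqrt q\,\big(f(z_j)\big)_j,\qquad\Delta^\pm f=\sqrt q\,\big(f(z_j\pm v)-f(z_j)\big)_j .$$
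The design has three parts.

1. Take $q$ observations at each $z_j$, and let $Y_j$ be their sum divided by $\sqrt q$.
2. Put $V=\operatorname{Cov}(Y)$, $T=V^{-1/2}Y$ and $s_j=\operatorname{sign}(T_j)$. Take $q$ observations at each $z_j+s_jv$.
3. Take one observation at each point of a set $U$ of $n-2qN$ independent uniform points.

Let $a_U$ and $\|\cdot\|_U$ be defined like $a_n$ and $\|\cdot\|_n$, using only the points of $U$. We need four conditions, with constants $C_0$ and $\epsilon$.

- **(C1)** $|\Delta^\pm f|\le\epsilon\|f\|_U$ for all $f\in H$, and $|\lambda-\lambda(0)|\le\epsilon$ at all points $z_j$ and $z_j\pm v$.
- **(C2)** For every $\omega\in\mathbb R^N$ there is $f\in H$ with $\Phi f=\omega$ and $\|f\|_U^2\le C_0|\omega|^2$.
- **(C3)** There are at least $N/C_0$ orthonormal vectors $\omega$ with $\operatorname{Var}\langle\omega,\Phi g\rangle\le C_0$.
- **(C4)** There are $\phi\in H$ and $b>0$ with $\phi(z_j)=0$ and $\phi(z_j\pm v)=\pm b$ for all $j$.

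We compare $\mu_n$ with a *reference surrogate* $\mu^0$. It is computed from the same $g$, $U$ and standardized noises, but with $v=0$, so its design is not adaptive. Put $u=\mu_n-\mu^0$ and $e^0=\mu^0-g$. Also put $\Phi'f=\sqrt q\,(f(z_j+s_jv))_j$ and $\Delta=\Phi'-\Phi$.

**Proposition 2.** *There are $\epsilon_0,c,C>0$, depending only on $C_0$ and $\lambda$, with the following property. Condition on a set $U$ for which (C1)–(C4) hold with $\epsilon\le\epsilon_0$. Then, with probability at least $1-C/N$,*
$$|a_U(u,\phi)|\ge c\,b\sqrt q\,N,\qquad|a_n(u,f)|\le C\sqrt N\,(|\Phi f|+|\Phi'f|)\quad\text{for all }f\in H.\tag{9}$$
*The same holds if the design uses $-s$ in place of $s$.*

*Proof. Step 1: an identity.* Let $\Lambda$ and $\Lambda'$ be the diagonal matrices with entries $\lambda(z_j)$ and $\lambda(z_j+s_jv)$. The scaled second-stage sums are $\Phi'g+\Lambda'\zeta$ in the actual design and $\Phi g+\Lambda\zeta$ in the reference design. Here $\zeta$ is a standard normal vector independent of $g$ and the other observations.

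The second-stage residuals of $\mu^0$ in the reference and actual designs are $W$ and $W+W'$ respectively, where
$$W=\Lambda\zeta-\Phi e^0,\qquad W'=(\Lambda'-\Lambda)\zeta-\Delta e^0.$$
Subtracting the normal equations (1) of the two designs gives
$$a_n(u,f)=\langle W+W',\Phi'f\rangle-\langle W,\Phi f\rangle=\langle W,\Delta f\rangle+\langle W',\Phi'f\rangle.\tag{10}$$

*Step 2: the small terms.* The reference design has the form $a_0(f,f)=\|f\|_U^2+2|\Phi f|^2$. The field $e^0$ is centered Gaussian. For any finite linear combination $\mathsf L$ of point evaluations,
$$\operatorname{Var}\mathsf L(e^0)\le\max\{1,\sup\lambda^2\}\,\sup\{\mathsf L(f)^2:a_0(f,f)\le1\}.\tag{11}$$
Indeed, for $\lambda\equiv1$ this is the formula for the posterior variance. Changing the noise variances multiplies the variance by at most the stated factor.

Hence $\operatorname{Cov}(W)\preceq CI$ and, by (C1), $\operatorname{Cov}(\Delta^\pm e^0)\preceq C\epsilon^2I$. For any signs, $|\Delta f|^2\le|\Delta^+f|^2+|\Delta^-f|^2$. Chebyshev's inequality for the squared norms shows that, with probability $1-O(1/N)$,
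$$|W|\le C\sqrt N,\qquad|W'|\le C\epsilon\sqrt N.$$
The second claim in (9) now follows from (10).

Taking $f=u$ in (10) gives $\|u\|_n\le C\epsilon\sqrt N$. Next take $f=\phi$. By (C4), $\Phi\phi=0$ and $\Phi'\phi=\Delta\phi=b\sqrt q\,s$. Therefore
$$a_U(u,\phi)=b\sqrt q\,\langle W+W'-\Phi'u,\ s\rangle=b\sqrt q\,\big(\langle W,s\rangle+O(\epsilon N)\big).\tag{12}$$

*Step 3: the main term.* Let $S=\Phi\Phi^*$, with the adjoint taken in the inner product $a_0$. By (1), $\Phi\mu^0$ depends on $Y$ through the term $SY$. So $\operatorname{Cov}(\Phi e^0,Y)$ is $S\Lambda^2$ plus a contribution from $g$ that does not depend on $\lambda$. When $\lambda\equiv1$, $\mu^0$ is a conditional expectation and this covariance is zero. Thus the contribution from $g$ is $-S$, and
$$A:=\operatorname{Cov}(W,T)=-S(\Lambda^2-I)V^{-1/2}.$$

We have $S\preceq I$ and $\|V^{-1/2}\|\le1/\min\lambda$. Condition (C2) gives
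$$\omega^\top S\omega=\sup_f\frac{\langle\omega,\Phi f\rangle^2}{a_0(f,f)}\ge\frac{|\omega|^2}{C_0+2}.$$
For a unit vector $\omega$, Jensen's inequality gives $\omega^\top V^{-1/2}\omega\ge(\omega^\top V\omega)^{-1/2}$. So $\operatorname{tr}V^{-1/2}\ge cN$ by (C3), and
$$|\operatorname{tr}A|\ge|\lambda(0)^2-1|\operatorname{tr}(SV^{-1/2})-C\epsilon N\ge(c-C\epsilon)N.$$

Write $W=AT+W^\perp$, where $W^\perp$ is independent of the standard normal vector $T$. Then
$$\langle W,s\rangle=\sum_jA_{jj}|T_j|+\sum_{j\ne l}A_{jl}s_jT_l+\langle W^\perp,s\rangle.$$
The mean is $\sqrt{2/\pi}\operatorname{tr}A$. In the middle sum, terms with different unordered index pairs are uncorrelated. So the variance is at most $C(\|A\|_F^2+N)\le CN$. For small $\epsilon_0$, Chebyshev's inequality and (12) prove the first claim in (9). Using $-s$ only changes the sign of the main term. □

### 4.2 The Choice of the Sites

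Let $c_1=(1-p)/4$, and let $\epsilon_1\in(0,1)$ be a small constant. Take $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[-2,2]$, with vanishing moments of orders $0,\dots,L+1$ for a large integer $L$. The moment conditions are met by adding bumps outside $[-2,2]$.

In case (M), assume $m>3/2$. Put $r=h^{1+d/(2m-1)}$, and take the sites
$$r\{1,\dots,\lfloor h/r\rfloor\}^{d-1}\times\{0\}.$$
The shift $v$ has length $\delta$ and points along the last axis. We set
$$q=\lfloor c_1r^{-2\nu}\rfloor,\qquad\delta=\epsilon_1h^{1+d/2},\qquad\phi(y)=\frac{y_d}h\prod_{j=1}^d\chi(y_j/h).$$
Then $N\asymp h^{-d(d-1)/(2m-1)}$ and $cn\le qN\le c_1n$.

In case (P), assume $\kappa<2$. Let $\ell=n^{-\eta}$ for a small $\eta>0$ if $\kappa\ne1$, and let $\ell$ be a small constant if $\kappa=1$. The sites lie on a slightly tilted line:
$$z_j=(jh^2,\,jh,\,0,\dots,0),\qquad1\le j\le N=\lfloor\ell/h\rfloor.$$
The shift has length $\delta$ and points along the first axis. With $\gamma=\max\{1/2,\,1/(1+\kappa)\}$, we set
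$$q=\lfloor c_1h^{-\kappa}\rfloor,\quad\delta=\epsilon_1h^{1+\gamma},\quad\phi(y)=\Big(\frac{y_1}h-y_2\Big)\chi\Big(\frac{y_1}h\Big)\chi\Big(\frac{y_2}\ell\Big)\prod_{j\ge3}e^{-\theta_j|y_j|^\kappa}.$$

In both cases (C4) holds with $b=\delta/h$. Let $B_n$ be the ball of radius $1/\log n$ about the origin in case (M), and let $B_n=\mathcal X$ in case (P). The next two lemmas are proved in Appendix A.

**Lemma 4.** *There is $C_0$ with the following property. For every $\epsilon>0$, if $\epsilon_1$ is small enough (and $\ell$ is small enough when $\kappa=1$), then (C1)–(C3) hold with probability tending to one.*

**Lemma 5.** *Let $\Omega=nh^d$ in case (M) and $\Omega=(h\ell)^{-\kappa}$ in case (P). If $L$ is large enough (and $\ell$ is small enough when $\kappa=1$), then with probability tending to one,*
$$|a_U(f,\phi)|\le C\Omega\sup_{B_n}|f|+n^{-2}\|f\|_H\qquad\text{for all }f\in H.$$

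**Proposition 3.** *For these designs, with probability tending to one,*
$$\sup_{B_n}|\mu_n-g|>\begin{cases}c\,h^\nu\sqrt N&\text{in case (M)},\\ c\,h^{\kappa/2+\gamma-1}\ell^{1+\kappa}&\text{in case (P)},\end{cases}\tag{13}$$
*and, in case (M), $\sup_{\mathcal X_n\setminus B_n}|\mu_n-g|<1$.*

*Proof.* By Lemma 4, Proposition 2 applies. Its second bound gives $\|u\|_H\le C\sqrt N$. Since $b\ge c/n$, its first bound and Lemma 5 give
$$\sup_{B_n}|u|\ge c\,b\sqrt q\,N/\Omega.$$
Substituting the parameters gives the right-hand side of (13).

Both designs contain the set $U$, which has at least $n/2$ points. By Lemma 1, (3) holds for both with probability tending to one. By (11), (5) and, in case (M), Lemma 3, the quantity $\sup_{\mathcal X_n}|e^0|$ is then at most $Ch^\nu\sqrt{\log n}$ in case (M) and $Ch^{\kappa/2}n^{2\eta}$ in case (P), with probability tending to one. For small $\eta$ these bounds tend to zero and are negligible in (13). Since $\mu_n-g=u+e^0$, this proves (13).

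In case (M), let $x\in\mathcal X_n\setminus B_n$. All sites and shifted sites are at distance at least $1/(2\log n)$ from $x$. By Lemma 3,
$$|\Phi w_x|+|\Phi'w_x|\le Ch^m+C(\log n)^Kh^{\nu+K}\le Cn^{-1/2}.$$
Now (9) gives $|u(x)|=|a_n(u,w_x)|\le C\sqrt{N/n}\le Cq^{-1/2}$, which tends to zero. □

### 4.3 A Divergent GPRS Algorithm

**Theorem 3.** *Suppose that Assumptions 3 and 4 hold, $d\ge2$, and $\lambda(x_0)\ne\tilde\lambda$ at an interior point $x_0$. Let $p\in(0,1)$ and $\eta>0$. In each case below there is a GPRS algorithm with exploration share $p$ such that, almost surely, $E_n\ge cn^{\chi_*}$ for infinitely many $n$:*
$$\chi_*=\begin{cases}\dfrac{d(d-1)-2\nu(2\nu+d-1)}{2(2\nu+d)(2\nu+d-1)}&\text{in case (M) with }2\nu+d>3,\\[2ex]\dfrac{\kappa(1-\kappa)}{2(1+\kappa)^2}-\eta&\text{in case (P) with }\kappa<1,\\[2ex]0&\text{in case (P) with }\kappa=1,\\[1ex]-\dfrac{\kappa-1}{2\kappa+2}-\eta&\text{in case (P) with }1<\kappa<2.\end{cases}$$
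*If $\chi_*>0$, then with probability at least $1/2$ the reported value $\mu_n(\hat x_n)$ tends to $+\infty$ along a subsequence. In case (M), this subsequence can be chosen so that also $\hat x_n\to x_0$.*

*Proof.* The algorithm runs in rounds that end at times $n_1<n_2<\cdots$. Suppose that the earlier rounds have been defined and end at $n'$. Consider a further round that ends at $n>n'$.

List the $2qN$ points of the two-stage design for $n$, with the first stage first. At each step, sample uniformly from $\mathcal X$ with probability $p$. Otherwise, sample uniformly from the ball of radius $\varrho$ about the next point of the list. Compute $s$ from the resulting first-stage observations by the formula of Section 4.1. Once the list is exhausted, always sample uniformly from $\mathcal X$. For small $\varrho>0$, every step has a density of at least $p/\operatorname{vol}(\mathcal X)$.

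Suppose first that the initial $n'$ points were uniform and that $\varrho=0$. Since $2qN\le(1-p)n/2$, the list is completed with probability tending to one. Given the coin tosses, the design is then that of Proposition 3.

For fixed $n$, couple all values of $\varrho$ through the same random numbers. The functions $g$, $k$ and $\lambda$ are continuous, and all $T_j$ are nonzero almost surely. So, as $\varrho\to0$, the surrogate converges uniformly to its value at $\varrho=0$. The inequalities of Proposition 3 are strict. We can therefore choose $\varrho=\varrho_n>0$ so that they still hold with probability tending to one.

Given their coin tosses, the actual first $n'$ steps use densities bounded by a constant that does not depend on $n$. Using them in place of uniform steps multiplies the failure probability by at most a constant. Hence we can choose $n_t$ so large that round $t$ fails with probability at most $2^{-t}$. By the Borel–Cantelli lemma, almost surely the conclusions of Proposition 3 hold at all but finitely many times $n_t$. Substituting $h=n^{-1/(2m)}$ in (13), and renaming $\eta$, gives the exponents.

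For the last claims, draw one fair random sign at the start and multiply every vector $s$ by it. Reversing this sign, $g$ and all the noises preserves their joint law and the design. It also reverses $\mu_n-g$. Thus the two events
$$\limsup_t\ \sup_{B_{n_t}}(\mu_{n_t}-g)=\infty,\qquad\limsup_t\ \sup_{B_{n_t}}(g-\mu_{n_t})=\infty$$
have equal probability. When $\chi_*>0$ their union has probability one. On the first event the reported value tends to $+\infty$ along a subsequence. In case (M) the surrogate stays bounded on $\mathcal X_{n_t}\setminus B_{n_t}$, so eventually $\hat x_{n_t}\in B_{n_t}$ along that subsequence. □

To complete the picture we use Proposition 1 of Wang et al. (2021). It states that, under Assumptions 1, 3 and 4 with $\lambda\equiv\tilde\lambda$, $\mu_n\to g$ uniformly on $\mathcal X$ almost surely for every GPRS algorithm.

**Theorem 4.** *Suppose that Assumptions 3 and 4 hold. Call the surrogate* reliable *if $E_n\to0$ almost surely under every GPRS algorithm.*

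1. *In case (P) with $d\ge2$, the surrogate is reliable if and only if $\kappa>1$ or $\lambda\equiv\tilde\lambda$. If $1<\kappa<2$ and $\lambda\not\equiv\tilde\lambda$, then $(\kappa-1)/(2\kappa+2)$ is the supremum of the exponents $\rho$ such that $E_n=O(n^{-\rho})$ almost surely under every GPRS algorithm.*
2. *In case (M), the surrogate is reliable if $d<(1+\sqrt5)\nu$. If $d\ge(1+\sqrt5)\nu+1/2$, it is reliable if and only if $\lambda\equiv\tilde\lambda$.*

*Proof.* Combine the cited result with Theorems 2 and 3. For the last statement, the hypothesis gives $d\ge3$ and
$$d(d-1)-2\nu(2\nu+d-1)=(d-\nu-\tfrac12)^2-5\nu^2+\nu-\tfrac14\ge\nu-\tfrac14>0.\qquad\square$$

## 5 Conclusions

A lower bound on the sampling density suffices for convergence when the Gaussian model is exactly right. With a wrong noise variance, it suffices only when the prior is smooth enough. The threshold is $\kappa=1$ for the power exponential family on a box with $d\ge2$. For the Matérn family with $\nu\ge1/2$, away from a vanishing boundary layer, the critical dimension is within $1/2$ of $(1+\sqrt5)\nu$. In the Matérn case, Proposition 1 shows that failure requires clustering at the scale of the bandwidth, and an upper bound on the density prevents it.

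Several questions remain. One is to settle the undecided Matérn dimensions, such as $d=5$ for $\nu=3/2$. Another is to determine for which feasible regions the boundary layer can be dropped. A third is to find how accurately the variance function must be estimated to restore convergence beyond the threshold.

## Appendix A

This appendix proves Lemmas 1 and 3–5. Lemma 3 is what allows Proposition 1 to bound the log-determinant one small cube at a time. That device is due to Janz et al. (2020), who fit a separate surrogate on each cube.

### Proof of Lemma 1

Let $\mathcal D=\mathbb R^d$ in case (M) and $\mathcal D=\mathcal X$ in case (P). Put $\|f\|_\star^2=\|f\|_H^2+\alpha n\int_{\mathcal D}f^2$. We first find $L_n$ such that $\sup_{\mathcal X}f^2\le L_n\|f\|_\star^2$.

In case (M), Fourier inversion and the Cauchy–Schwarz inequality allow $L_n=Ch^{2\nu}$, because $\int(P+\alpha n)^{-1}\le Ch^{2\nu}$.

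In case (P), extend $f$ from the box by a tensor product of one-dimensional extension operators, each bounded on both $L^2$ and $H^m$. Apply the same argument to the extension. For $1/(2m)<t<1$,
$$\int\Big(n+\prod_j\langle\xi_j\rangle^{2m}\Big)^{-1}d\xi\le n^{t-1}\int\prod_j\langle\xi_j\rangle^{-2mt}\,d\xi\le Cn^{t-1}.$$
So we may take $L_n=Ch^\kappa n^{2\eta}$. It suffices to treat small $\eta$, and then $L_n$ is a negative power of $n$ in both cases.

Mark step $i$ with probability $\alpha/\psi_i(x_i)$, using independent random numbers. Given the past, a step is marked with probability $p$, and a marked point is uniform. Let $Z_i$ be the operator on $(H,\|\cdot\|_\star)$ whose quadratic form is $f(x_i)^2$ if step $i$ is marked, and zero otherwise. The $Z_i$ are independent and identically distributed, and $0\preceq Z_i\preceq L_nI$.

The operator $\Sigma=\sum_i\mathbb EZ_i$ has quadratic form $\alpha n\int_{\mathcal X}f^2$. Hence $\Sigma\preceq I$, $\operatorname{tr}\Sigma\le nL_n$ and $\sum_i\mathbb EZ_i^2\preceq L_n\Sigma$.

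We use the intrinsic-dimension Bernstein inequality (Tropp 2015, Theorem 7.7.1). It concerns independent centered symmetric matrices $X_i$ with $\|X_i\|\le L_n$ and $\sum_i\mathbb EX_i^2\preceq\mathbf V$. For $t\ge\|\mathbf V\|^{1/2}+L_n/3$,
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{t^2/2}{\|\mathbf V\|+L_nt/3}\Big).$$
Apply it on a finite-dimensional subspace, with $X_i=\mathbb EZ_i-Z_i$, $t=1/2$ and $\mathbf V=L_n(\Sigma+\Pi)$, where $\Pi$ is a rank-one projection. The probability is at most $4(nL_n+1)e^{-c/L_n}$. This bound does not depend on the subspace, so it passes to $H$ by a monotone limit.

Outside the exceptional event, $\sum_if(x_i)^2\ge\alpha n\int_{\mathcal X}f^2-\frac12\|f\|_\star^2$ for all $f$. Equivalently,
$$\|f\|_n^2+\alpha n\int_{\mathcal D\setminus\mathcal X}f^2\ge\tfrac12\|f\|_\star^2.$$
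Both parts of (3) follow. □

### Proof of Lemma 3

Define $w^+$ by $a_+(w^+,f)=f(x)$ for all $f\in H$. By (3), $f(x)^2\le C\|f\|_+^2\int J^{-2}\le Ch^{2\nu}\|f\|_+^2$. This is the case $l=0$.

Complexify $H$, fix $j$, and for real $t$ define
$$a^t(f,f')=a_+(e^{\mathrm it\pi_j}f,\ e^{\mathrm it\pi_j}f'),\qquad w^t=e^{-\mathrm it\pi_j}w^+.$$
The modulation leaves the sum over the design and the integral over $\mathcal X^c$ unchanged. It only shifts the $j$th argument of $P$ by $t$. Thus $a^t$ is a smooth family of bounded coercive forms on $H$.

We have $a^t(f,w^t)=f(x)$ for all $f$. So $t\mapsto w^t$ is smooth with values in $H$. Since point evaluations are continuous, its $l$th derivative at zero is $w^{(l)}=(-\mathrm i\pi_j)^lw^+$.

For $1\le l\le2m$ we have $|\partial_j^lP|\le C\langle\xi\rangle^{2m-l}\le Ch^lJ^2$. By (3), the $l$th derivative of $a^t$ at zero satisfies
$$|a^{(l)}(f,f')|\le Ch^l\|f\|_+\|f'\|_+.$$
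Differentiating $a^t(f,w^t)=f(x)$ gives, for $1\le l\le K$,
$$a_+(f,w^{(l)})=-\sum_{i=1}^l\binom li a^{(i)}(f,w^{(l-i)}).$$
Induction yields $\|w^{(l)}\|_+\le Ch^{\nu+l}$.

Let $w'=w_x-w^+$. Then $a_n(w',f)=n\int_{\mathcal X^c}w^+f$. Since $\|f\|_2\le C\|f\|_H$, we get $\|w'\|_n\le Cn\|w^+\|_{L^2(\mathcal X^c)}$. The point $x$ is at distance at least $1/\log n$ from $\mathcal X^c$, and (3) gives $\sqrt n\,\|f\|_2\le C\|f\|_+$. Therefore
$$\|w'\|_n\le Cn(\log n)^K\sum_j\|\pi_j^Kw^+\|_2\le C(\log n)^Kh^{\nu+K-m}.$$
The inequality $K>d+\nu$ is equivalent to $\nu+K-m>m$. So the last bound is at most $h^m$ for large $n$. □

### Proof of Lemma 4

The condition on $\lambda$ in (C1) follows from continuity. For the rest of (C1) we use the following inequality. For $0<r\le1$, $\sigma>d'/2$ and a function $G$ on $\mathbb R^{d'}$,
$$r^{d'}\sum_{z\in r\mathbb Z^{d'}}G(z)^2\le C\int|\hat G(\xi)|^2(1+r|\xi|)^{2\sigma}\,d\xi.\tag{14}$$
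It is obtained by summing the Sobolev embedding over unit cubes and rescaling. Below, $\varphi$ is a smooth function supported in the ball of radius $1/2$, with $0\le\varphi\le1$ and $\varphi(0)=1$.

*Case (M), condition (C1).* Let $F$ be $f$ times a fixed smooth cutoff that is supported in $\mathcal X$ and equals 1 near the origin. By Lemma 1 applied to $U$, with probability tending to one,
$$\|J(D)F\|_2\le C\|F\|_U\le C\|f\|_U\qquad\text{for all }f.$$
Let $G(z)=F(z,\pm\delta)-F(z,0)$ for $z\in\mathbb R^{d-1}$. Then $\hat G(\xi)$ is a constant multiple of $\int\hat F(\xi,t)(e^{\pm\mathrm i\delta t}-1)\,dt$. The Cauchy–Schwarz inequality and (14) give
$$|\Delta^\pm f|^2\le Cqr^{1-d}\,\|f\|_U^2\ \sup_\xi I(\xi)(1+r|\xi|)^{2\sigma},\qquad I(\xi)=\int\frac{\min\{1,\delta^2t^2\}}{(h^{-1}+|\xi|+|t|)^{2m}}\,dt.$$
Bound the minimum by $\delta^2t^2$ or by $|\delta t|^{1/2}$. Since $m>3/2$,
$$I(\xi)\le C\min\{\delta^2h^{2m-3},\ \delta^{1/2}|\xi|^{3/2-2m}\}.$$
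Take $2\sigma=2m-3/2$, which exceeds $d-1$. Use the first bound for $|\xi|\le1/r$ and the second otherwise. As $qr^{1-d}\le r^{1-2m}=h^{1-2m-d}$, we obtain
$$|\Delta^\pm f|^2\le C\big(\epsilon_1^2+(\delta/r)^{1/2}\big)\|f\|_U^2.$$
Here $\delta/r\to0$ because $2m-1>2$.

*Case (M), conditions (C2) and (C3).* Take $f(y)=q^{-1/2}\sum_j\omega_j\varphi((y-z_j)/r)$. Then $\Phi f=\omega$, and scaling gives $\|f\|_H^2\le Cq^{-1}r^{-2\nu}|\omega|^2\le C|\omega|^2$. With probability tending to one, at most $Cnh^d\le Cq$ points of $U$ lie within $Ch$ of the origin. Their contribution to $\|f\|_U^2$ is then at most $C|\omega|^2$. This proves (C2).

For (C3), use normalized differences of order $l=\lceil m\rceil$ on disjoint blocks of $l+1$ consecutive sites along the first axis. There are at least $cN$ of them. Each has variance at most
$$Cq\int\min\{1,r|\xi|\}^{2l}\,P(\xi)^{-1}d\xi\le Cqr^{2\nu}\le C.$$

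*Case (P), condition (C1).* Let $F$ be the restriction of $f$ to the plane $y_3=\dots=y_d=0$. Then $\int|\hat F|^2\langle\xi_1\rangle^{2m}\langle\xi_2\rangle^{2m}\le C\|f\|_H^2$. Let $G(z)=F(hz\pm\delta,z)-F(hz,z)$. Its transform $\hat G(\xi)$ is a constant multiple of $\int\hat F(t,\xi-ht)(e^{\pm\mathrm i\delta t}-1)\,dt$. Apply (14) with $r=h$ and $\sigma=m$, and use $q/h\le h^{-2m}$:
$$|\Delta^\pm f|^2\le Ch^{-2m}\|f\|_H^2\ \sup_\xi I(\xi)(1+h|\xi|)^{2m},\qquad I(\xi)=\int\frac{\varpi(t)}{\langle\xi-ht\rangle^{2m}}\,dt,$$
where $\varpi(t)=\min\{1,\delta^2t^2\}\,|t|^{-2m}$.

If $m\le1$, then $\varpi\le\delta^{2m}$, so $I\le C\delta^{2m}/h$. If $1<m<3/2$, then $\varpi(t)\le\delta^2|t|^{2-2m}$, and splitting the integral at $|t|=1/h$ gives $I\le C\delta^2h^{2m-3}$. By the choice of $\gamma$, in both situations $I\le C\epsilon_1h^{2m}$. We use this for $|\xi|\le1/h$.

For $|\xi|>1/h$, the region $|\xi-ht|\ge|\xi|/2$ contributes at most $C|\xi|^{-2m}\int\varpi\le C|\xi|^{-2m}\delta^\kappa$. On its complement $|t|\ge|\xi|/(2h)$, and the contribution is at most $C|\xi|^{-2m}h^\kappa$. Altogether,
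$$|\Delta^\pm f|^2\le C(\epsilon_1+h^\kappa)\|f\|_H^2.$$

*Case (P), conditions (C2) and (C3).* Let $f$ be $q^{-1/2}\sum_j\omega_j\varphi(y_2/h-j)$ times a fixed cutoff in the other coordinates that equals 1 near the origin. Then $\Phi f=\omega$ and $\|f\|_H^2\le Cq^{-1}h^{-\kappa}|\omega|^2\le C|\omega|^2$. By Chernoff's bound, with probability tending to one every slab $|y_2-jh|\le h/2$ contains at most $Cnh\le Cq$ points of $U$. This proves (C2).

For (C3), use normalized first differences on disjoint pairs of consecutive sites. Their variances are at most $Cq(h^{2\kappa}+h^\kappa)\le C$.

In both cases the constants in (C2) and (C3) do not depend on $\epsilon_1$, $\ell$ or $\chi$. □

### Proof of Lemma 5

Let $\mathsf P$ be a symbol whose derivatives of each order $l$ are $O(\langle\xi\rangle^{2m-l})$. Let $\varphi\in C_c^\infty$ have vanishing moments up to order $L$. For $0<t\le1$ we claim that
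$$\big|\mathsf P(D)[\varphi(\cdot/t)](y)\big|\le Ct^{-2m}(1+|y|/t)^{-L}.\tag{15}$$
The function in (15) is the inverse transform of $\hat\varphi(\xi)\mathsf P(\xi/t)$, evaluated at $y/t$. The derivatives of $\mathsf P(\xi/t)$ of order $l$ are at most $Ct^{-2m}\langle\xi\rangle^{2m}|\xi|^{-l}$. The function $\hat\varphi$ is a Schwartz function that vanishes to order $L$ at zero. So all derivatives of the product up to order $L$ have $L^1$ norm at most $Ct^{-2m}$. This proves (15).

In case (M), $\langle f,\phi\rangle_H=\int f\,P(D)\phi$. By (15), $P(D)\phi$ has $L^1$ norm at most $Cnh^d$. Its mass outside $B_n$ is at most $Cnh^d(h\log n)^{L-d}$, which is $o(n^{-2})$ for large $L$.

In case (P), the factors of $\phi$ with $j\ge3$ represent point evaluations. So $\langle f,\phi\rangle_H$ is a constant multiple of the integral of $f\cdot P_1(D_1)P_2(D_2)\phi$ over the plane $y_3=\dots=y_d=0$. On this plane, with $\chi_1(t)=t\chi(t)$,
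$$\phi=\chi_1(y_1/h)\,\chi(y_2/\ell)-\ell\,\chi(y_1/h)\,\chi_1(y_2/\ell).$$
Apply (15) in each variable. The function $P_1(D_1)P_2(D_2)\phi$ has $L^1$ norm at most $C(h\ell)^{-\kappa}$ on the plane. Its mass outside $\mathcal X$ is at most $C(h\ell)^{-\kappa}(h^{L-1}+\ell^{L-1})$. If $\ell=n^{-\eta}$, this is $o(n^{-2})$ for large $L$. If $\kappa=1$, the $P_j$ are quadratic polynomials, so the operators are local and the mass outside $\mathcal X$ is zero for small $\ell$.

Since $\|f\|_\infty\le\tau\|f\|_H$, in both cases
$$|\langle f,\phi\rangle_H|\le C\Omega\sup_{B_n}|f|+n^{-2}\|f\|_H.$$
Finally, $\phi$ is bounded, and the part of its support in $\mathcal X$ lies in $B_n$. With probability tending to one, this part contains at most $Cnh^d$ points of $U$ in case (M), and at most $Cnh=Ch^{-\kappa}$ points in case (P). Hence $|\sum_{y\in U}f(y)\phi(y)|\le C\Omega\sup_{B_n}|f|$. □
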